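# The cost of negative prolongation weights in recursive methods for bound-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive trust-region method of Gratton, Mouffe, Toint and Weber-Mendonça passes bounds to coarser levels as boxes, and allows prolongations with entries of either sign. We determine what negative entries cost on periodic quadratic model problems of order $2p$ in $d$ dimensions, with tensor-product prolongations and Galerkin coarse models.

If a negative entry is present, all boxes that preserve feasibility from level to level shrink geometrically, at least at a rate $2^\beta>1$ given by a joint spectral radius. V-cycles with a bounded number of coordinate sweeps per level can then need $\Omega(h^{-2p\beta/(2p+\beta)})$ cycles to halve the error, although no bound is active at the solution. A weighted choice of boxes comes arbitrarily close to this exponent, for a cycle without trust regions or recursion tests, provided that $2p\ge d$, the prolongation is smooth enough and the initial level set is well inside the bounds.

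For fourth-order problems, every interpolatory prolongation in our class forces $\Omega(h^{-1/50})$ such V-cycles, whatever its stencil length. For second-order problems started on a bound, negative entries can leave only a logarithmic advantage over a single-level method.

**Keywords:** multilevel optimization, bound constraints, lower complexity bounds, subdivision schemes.

## 1 Introduction

A multilevel method for bound-constrained minimization must tell each coarse level which corrections are allowed. Mandel (1984) and Gelman and Mandel (1990) do so with a box whose prolongation is feasible on the next finer level. Gratton, Mouffe, Toint and Weber-Mendonça (2007) build this device into their algorithm RMTR$_\infty$. Their Lemma 4.3 establishes feasibility for a prolongation $P$ with arbitrary signs, at the price of dividing the coarse box by $\|P\|_\infty$. This admits, for instance, cubic interpolation. Such operators are natural candidates for fourth-order energies, which arise when a second-order equation is treated by least squares.

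The division is repeated on every level, and the authors' comment on mesh independence assumes that the number of levels is bounded. We ask how far their lemma can be improved, and what the remaining loss costs as levels are added.

The closest earlier results concern monotone multigrid for second-order obstacle problems (Kornhuber, 1994; Gräser and Kornhuber, 2009). Badea (2014) obtained global convergence rates. Park (2026) showed that the worst-case contraction factor is $1-\Theta(|\log h|^{-2})$ in two dimensions and $1-\Theta(h^{2/3})$ in three. These works use nonnegative prolongations, and Holtz and Kunoth (2007) retain that property at higher order by using B-splines. We know of no corresponding lower bounds for prolongations with negative entries.

We prove four results for the periodic quadratic problems and tensor-product hierarchies of Section 2.

1. The factor $\|P\|_\infty$ can be replaced by any number larger than a joint spectral radius $\rho$, and no choice of nested boxes shrinks more slowly than $\rho$. Moreover, $\rho>1$ exactly when $P$ has a negative entry (Lemma 4.1).
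2. This shrinkage costs V-cycles with boundedly many coordinate sweeps a power of the mesh size (Theorem 4.3). The exponent is sharp when $2p\ge d$, for sufficiently smooth prolongations and bounds well away from the initial level set (Theorem 4.7).
3. For problems of order four or more, no interpolatory prolongation escapes. The same V-cycles need $\Omega(h^{-1/50})$ cycles, even if a long stencil makes the negative entries arbitrarily small (Theorem 4.9).
4. For a second-order problem started on a bound, negative entries force order $1/h$ finest-level operations, up to a logarithm, however well the coarse problems are solved (Theorem 4.10).

Several ingredients are classical. The loss incurred by repeatedly replacing sets by boxes is akin to the wrapping effect of interval analysis (Moore, 1966). Our weights adapt the norm construction of Rota and Strang (1960). The upper bound uses the subspace correction framework (Xu, 1992), and Lemma 4.8 uses the transfer operator approach to Sobolev regularity (Eirola, 1992; Villemoes, 1992).

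Section 2 fixes the setting, and Section 3 illustrates the results on cubic interpolation. The general proofs occupy Section 4, and Section 5 lists what remains open.

## 2 The problem and algorithm

A *mask* is a real sequence $(a_k)_{k\in\mathbb Z}$, supported in $[-K,K]$ for an integer $K\ge1$, such that $\sum_k a_{2k}=\sum_k a_{2k+1}=1$. Its *negative mass* is $\nu=\sum_k\max[0,-a_k]$. It is *interpolatory* if $a_0=1$ and $a_{2k}=0$ for $k\ne0$.

Fix an even integer $N_0>2K$. For $i=0,\dots,r$, set
$$N_i=2^iN_0,\qquad h_i=1/N_i,\qquad \mathcal G_i=(\mathbb Z/N_i\mathbb Z)^d,$$
and write $h=h_r$. The prolongation from level $i-1$ to level $i$ is
$$[P_i]_{tj}=\prod_{c=1}^d a_{t_c-2j_c}\qquad(t\in\mathcal G_i,\ j\in\mathcal G_{i-1}),$$
with indices read modulo $N_i$. The norm $\|P\|_\infty=\|P_i\|_\infty$ does not depend on $i$. We put $\Pi_i=P_r\cdots P_{i+1}$ and $\Pi_r=I$, and denote the columns of $\Pi_i$ by $\phi_{i,j}$.

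Let $\Delta_h$ be the $(2d+1)$-point Laplacian on $\mathcal G_r$ and let $p\geq1$ be an integer. We consider
$$\min_{x\in\mathcal F}\ f(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle,\qquad A=h^d(I-\Delta_h)^p,\qquad \mathcal F=\{x\mid\|x\|_\infty\le1\}.\tag{2.1}$$
We always assume that $x_*=A^{-1}b$ satisfies $\|x_*\|_\infty\le\frac12$. Thus $x_*$ is the solution and $f(x)-f(x_*)=\frac12\|x-x_*\|_A^2$. The criticality measure of Gratton et al. (2007) satisfies
$$\chi(x)=\Big|\min_{x+v\in\mathcal F,\ \|v\|_\infty\le1}\langle\nabla f(x),v\rangle\Big|\ \ge\ \tfrac12\|x-x_*\|_A^2,\tag{2.2}$$
as the choice $v=\frac12(x_*-x)$ shows. All our lower bounds use one instance:

**Cos($\tau$):** problem (2.1) with $[x_*]_t=\tau\cos(2\pi ht_1)$, where $0<\tau\le\frac12$.

On level $i$, the method seeks a correction $s$ to a finest-level point $y$, within a box $\mathcal F_i=[l_i,u_i]$ containing $0$. We call $y+\Pi_is$ the *represented point*. A box $\mathcal F_{i-1}$ is *admissible* at $s\in\mathcal F_i$ if
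$$0\in\mathcal F_{i-1}\qquad\text{and}\qquad s+P_i\mathcal F_{i-1}\subseteq\mathcal F_i.\tag{2.3}$$
This is the property established in Lemma 4.3 of Gratton et al. (2007), written in terms of corrections.

A *sweep* visits each coordinate of $s$ at most once, in any order. It moves that coordinate by a fraction in $[0,1]$ of the step to the unconstrained minimizer of $f(y+\Pi_is)$ along it, keeping $s\in\mathcal F_i$. Fix an integer $q\ge1$.

> **Algorithm 2.1: $V(i,y,\mathcal F_i)$**
>
> **Step 0: Initialization.** Set $s=0$.
>
> **Step 1: Pre-smoothing.** Perform at most $q$ sweeps.
>
> **Step 2: Recursion (optional).** If $i>0$, choose a box $\mathcal F_{i-1}$ admissible at $s$, and replace $s$ by $s+P_iV(i-1,y+\Pi_is,\mathcal F_{i-1})$. If $i=0$, replace $s$ by any point of $\mathcal F_0$ that does not increase $f(y+\Pi_0s)$.
>
> **Step 3: Post-smoothing.** Perform at most $q$ sweeps and return $s$.

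A *V-cycle* replaces $x$ by $x+V(r,x,\mathcal F-x)$. The value of $f$ at the represented point never increases.

We next define a family of admissible boxes. Write $|P_i|$ for the entrywise absolute value and $\mathbf 1$ for the vector of ones. Suppose that $\theta\ge1$, $\kappa_\omega\geq 1$ and the vectors $\omega_i$ satisfy
$$\mathbf 1\le\omega_i\le\kappa_\omega\mathbf 1\qquad\text{and}\qquad|P_i|\,\omega_{i-1}\le\theta\,\omega_i.\tag{2.4}$$
Put $U_t=[u_i-s]_t/[\omega_i]_t$ and $L_t=[s-l_i]_t/[\omega_i]_t$. The *weighted rule* is
$$[u_{i-1}]_j=\frac{[\omega_{i-1}]_j}{\theta}\min_t\begin{cases}U_t&\text{if }[P_i]_{tj}>0\\ L_t&\text{if }[P_i]_{tj}<0,\end{cases}\qquad
[l_{i-1}]_j=-\frac{[\omega_{i-1}]_j}{\theta}\min_t\begin{cases}L_t&\text{if }[P_i]_{tj}>0\\ U_t&\text{if }[P_i]_{tj}<0.\end{cases}\tag{2.5}$$
For $v\in\mathcal F_{i-1}$ we have $[P_iv]_t\le\theta^{-1}[\,|P_i|\omega_{i-1}]_tU_t\le[u_i-s]_t$, and likewise from below. Hence (2.3) holds.

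Three comments relate this setting to RMTR$_\infty$.

1. The rule of Gratton et al. is (2.5) with $\omega_i=\mathbf 1$ and $\theta=\|P\|_\infty$. We call it the *original rule*.
2. With Galerkin coarse models and exact Hessians, RMTR$_\infty$ accepts every step on (2.1). Its trust regions can only shorten coordinate moves, and its recursion and termination tests can only omit work. Algorithm 2.1 therefore covers its V-cycles with coordinate smoothing, for any radii and any coarsest-level solver. Conjugate-gradient steps on other levels are covered only by Theorem 4.10.
3. Our upper bound concerns the *standard cycle*, which has neither trust regions nor tests. In it, Step 1 is a single sweep that minimizes exactly within $\mathcal F_i$ along every coordinate, and Step 2 is always executed using (2.5).

Finally, let $S$ act on bounded sequences by $[Sv]_t=\sum_j|a_{t-2j}|v_j$. By submultiplicativity, we may define
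$$\varrho=\lim_{m\to\infty}\|S^m\|_\infty^{1/m}=\inf_{m\ge1}\|S^m\|_\infty^{1/m},\qquad \rho=\varrho^d.\tag{2.6}$$
The number $\varrho$ is the joint spectral radius of the two subdivision matrices of $|a|$. We use only its definition (2.6).

## 3 A motivating example

Cubic interpolation has $a_0=1$, $a_{\pm1}=\frac9{16}$ and $a_{\pm3}=-\frac1{16}$, so that $\|P\|_\infty=(5/4)^d$.

**Lemma 3.1** *For cubic interpolation, $1.15\le\varrho\le\lambda$, where $\lambda=(5+\sqrt{185})/16<1.163$. Moreover, (2.4) can be satisfied with $\theta=\kappa_\omega=\lambda^d$.*

**Proof.** Let $v$ equal $1$ at even and $\lambda$ at odd indices. Then $[Sv]_{2j}=v_j\le\lambda$ and $[Sv]_{2j+1}=\frac58(1+\lambda)=\lambda^2$. Thus $Sv\le\lambda v$, which gives $\varrho\le\lambda$. Tensor products of $v$ provide the weights.

Next let $(v_{-2},\dots,v_3)=(194,150,200,173,190,130)$, with $v=0$ elsewhere. Then
$$([Sv]_3,[Sv]_2,\dots,[Sv]_{-2})=\big(\tfrac{3597}{16},173,\tfrac{3697}{16},200,\tfrac{3517}{16},150\big)\ge1.15\,(v_{-2},\dots,v_3).$$
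The operator $S$ is monotone, commutes with reflection and maps translates to translates. By induction, $S^mv$ dominates $1.15^m$ times a translate of $v$ or of its reflection. Hence $\varrho\ge1.15$. □

Table 3.1 evaluates the resulting exponents $\alpha$ in the worst-case cycle count $h^{-\alpha}$ of Theorems 4.3 and 4.7. These values come from the formulas, not from experiments.

| order $2p$ | $d$ | original rule | infimum over admissible boxes |
|---|---|---|---|
| 2 | 1 | 0.277 | between 0.183 and 0.197 |
| 2 | 2 | 0.487 | between 0.335 and 0.358 |
| 4 | 2 | 0.555 | between 0.366 and 0.393 |
| 4 | 3 | 0.778 | between 0.525 and 0.561 |

Table 3.1: Exponents for cubic interpolation when the initial level set is well inside the bounds.

Weights that depend only on the parity of the grid indices thus improve the original rule by a power of $h$. Little further gain is possible.

## 4 Complexity theory

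The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$, $p$, the mask, $N_0$, $q$, $\theta$ and $\kappa_\omega$. In particular, they do not depend on $r$, $\tau$ or the starting point.

For a vector $v$ on $\mathcal G_i$, let $\hat v(k)=h_i^d\sum_tv_t\,e^{-2\pi\mathrm i h_ik\cdot t}$. This is $N_i$-periodic in $k$, and frequency sums run over $\mathcal K_i=\mathbb Z^d\cap(-N_i/2,N_i/2]^d$. We write $|k|$ for the maximum norm. On the finest level,
$$\|x\|_A^2=\sum_k\lambda_k|\hat x(k)|^2,\qquad\lambda_k=\Big(1+4h^{-2}\sum_c\sin^2(\pi hk_c)\Big)^p\asymp(1+|k|)^{2p}.$$
With $\hat a(\xi)=\frac12\sum_ka_ke^{-\mathrm ik\xi}$, we have
$$\widehat{\Pi_iv}(k)=\hat v(k)\prod_{c=1}^dM_i(k_c),\qquad M_i(k_c)=\prod_{n=i+1}^r\hat a(2\pi h_nk_c).\tag{4.1}$$
Since $|\hat a(\xi)-1|\lesssim|\xi|$ and $\sum_{n>i}h_n\le h_i$, there is a constant $c_0\in(0,\frac14)$ such that
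$$|M_i(k_c)|\ge\tfrac12\quad\text{for }|k_c|\le c_0N_i,\qquad\text{and}\qquad|M_i(1)|\lesssim1.\tag{4.2}$$
It follows that
$$\|\phi_{i,j}\|_A^2\gtrsim h_i^{2d}\sum_{|k|\le c_0N_i}(1+|k|)^{2p}\gtrsim h_i^{d-2p}.\tag{4.3}$$
This norm does not depend on $j$, and we write it as $\|\phi_i\|_A$.

### 4.1 A lower bound for all admissible boxes

We first determine how fast the boxes must shrink.

**Lemma 4.1** *Let $w_i=u_i-l_i$ be the vector of widths of a level-$i$ box in Algorithm 2.1.*

*(a) Every choice of admissible boxes gives $\|w_{r-m}\|_\infty\le2(2K)^d\rho^{-m}$.*

*(b) The weighted rule gives $\|w_{r-m}\|_\infty\le2\kappa_\omega\theta^{-m}$.*

*(c) For every $\theta>\rho$, there are weights satisfying (2.4) with $\kappa_\omega$ independent of $r$.*

*(d) We have $(1+\nu)^d\le\rho\le\|P\|_\infty$. In particular, $\rho=1$ if and only if $\nu=0$.*

**Proof.** As $v$ ranges over $\mathcal F_{i-1}$, the number $[P_iv]_t$ ranges over an interval of length $[\,|P_i|w_{i-1}]_t$. Hence (2.3) implies $|P_i|w_{i-1}\le w_i$, and therefore
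$$|P_r|\cdots|P_{r-m+1}|\,w_{r-m}\le2\cdot\mathbf 1.\tag{4.4}$$
The entries of $S^m$ have the form $\gamma_m(t-2^mj)$, where $\gamma_m\ge0$ is supported in $(-K2^m,K2^m)$. Each row thus has at most $2K$ nonzero entries, and $\max\gamma_m\ge\varrho^m/(2K)$ by (2.6). The matrix in (4.4) is the periodization of the $d$-fold tensor power of $S^m$. Each of its columns consequently has an entry of size at least $\rho^m/(2K)^d$. This proves (a).

For (b), choose $t$ with $[P_i]_{tj}>0$ in (2.5). Then $[w_{i-1}]_j/[\omega_{i-1}]_j\le\theta^{-1}[w_i]_t/[\omega_i]_t$, and we iterate this inequality.

For (c), set $\omega_0=\mathbf 1$ and $\omega_i=\mathbf 1+\theta^{-1}|P_i|\omega_{i-1}$. Then (2.4) holds with $\kappa_\omega=\sum_{m\ge0}\theta^{-m}\|S^m\|_\infty^d<\infty$.

For (d), the row sums of $2^m$ consecutive rows of $S^m$ add up to $\sum_t\gamma_m(t)=(2+2\nu)^m$. Hence $\|S^m\|_\infty\ge(1+\nu)^m$. Also $\rho\le\|S\|_\infty^d=\|P\|_\infty$, which equals $1$ when $\nu=0$. □

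We measure progress on Cos($\tau$) by the Fourier coefficient at $k_*=(1,0,\dots,0)$.

**Lemma 4.2** *Suppose that $J$ V-cycles, applied to Cos($\tau$) from $x_0=0$, produce a point $x$ with $\|x-x_*\|_A\le\frac12\|x_*\|_A$. Then, for every $0\le m\le r$,*
$$\tau\lesssim\tau\Big(J\sum_{i>r-m}\frac{h_i^d}{\|\phi_i\|_A^2}\Big)^{1/2}+\sum_s|\hat s(k_*)|,\tag{4.5}$$
*where the last sum is over the at most $J$ corrections returned by level $r-m$.*

**Proof.** We have $\hat x_*(\pm k_*)=\tau/2$ and $\|x_*\|_A^2=\lambda_{k_*}\tau^2/2\asymp\tau^2$. The hypothesis gives $2\lambda_{k_*}|\hat x(k_*)-\tau/2|^2\le\lambda_{k_*}\tau^2/8$, so that $|\hat x(k_*)|\ge\tau/4$.

The point $x$ is the sum of the vectors $\Pi_{r-m}s$ and of all coordinate moves $\delta\phi_{i,j}$ made on levels $i>r-m$. By (4.1) and (4.2), these contribute $O(|\hat s(k_*)|)$ and $O(h_i^d|\delta|)$ to $\hat x(k_*)$, respectively.

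A coordinate move reduces $f$ by at least $\frac12\delta^2\|\phi_i\|_A^2$. Summing over all moves gives $\sum\delta^2\|\phi_i\|_A^2\le\|x_*\|_A^2$. There are at most $2qJh_i^{-d}$ moves on level $i$, and the Cauchy–Schwarz inequality yields (4.5). □

Given $\theta=2^\beta\ge1$ and $0<\eta\le1$, define
$$\Phi_\theta(\eta)=1+(\eta h^{-\beta})^{2p/(2p+\beta)}.$$
Put $H=(h^\beta/\eta)^{1/(2p+\beta)}$. Then $H\ge h$ and $H^{-2p}=\eta(H/h)^\beta=\Phi_\theta(\eta)-1$. Note also that $\theta^m=(h_{r-m}/h)^\beta$. If $H\le h_0$, the depth $m$ with $h_{r-m}\le H<2h_{r-m}$ therefore satisfies
$$h_{r-m}^{-2p}\asymp\eta\,\theta^m\asymp\Phi_\theta(\eta).\tag{4.6}$$
If $H>h_0$, then $\Phi_\theta(\eta)\asymp1$ and $h_0^{-2p}+\eta\theta^r\lesssim1$. In both cases,
$$\min_{0\le m\le r}\big[h_{r-m}^{-2p}+\eta\theta^m\big]\lesssim\Phi_\theta(\eta).\tag{4.7}$$

**Theorem 4.3** *For any choice of admissible boxes, the number of V-cycles needed to halve $\|x-x_*\|_A$ on Cos($\tau$), starting from $x_0=0$, satisfies*
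$$J\gtrsim\Phi_\rho(\tau).$$
*With the weighted rule, $J\gtrsim\Phi_\theta(\tau)$. In particular, the original rule needs $J\gtrsim\Phi_{\|P\|_\infty}(\tau)$.*

**Proof.** Take $\theta=\rho$ for the first statement. Since each box contains $0$, Lemma 4.1 gives $|\hat s(k_*)|\le\|s\|_\infty\lesssim\theta^{-m}$ on level $r-m$. Inserting this and (4.3) in (4.5), we obtain
$$\tau\lesssim\tau\big(Jh_{r-m}^{2p}\big)^{1/2}+J\theta^{-m}.$$
Thus $J\gtrsim\min[h_{r-m}^{-2p},\tau\theta^m]$ for every $m$. Take $\eta=\tau$. We conclude by (4.6) if $H\le h_0$, and by $J\ge1$ otherwise. □

By (2.2), $\chi\gtrsim\tau^2$ until the error has been halved. The theorem allows the boxes to depend on gradients, on the history of the run, or on the solution itself.

### 4.2 A matching upper bound

We now impose a smoothness condition on the mask.

**(AS)** We have $|\hat a|\le1$, and $\hat a(\xi)=\big(\frac{1+e^{-\mathrm i\xi}}2\big)^zB(\xi)$ for an integer $z$ and a trigonometric polynomial $B$. For some $\sigma>p$ and all $\xi$,
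$$|B(\xi)|^2+|B(\xi+\pi)|^2\le4^{z-\sigma}.$$

Since $B(0)=1$, this implies $z\ge\sigma>p$. Three examples are relevant.

- Linear interpolation has $z=2$, $|B|=1$ and $\sigma=\frac32$.
- The quadratic B-spline mask $\frac14(1,3,3,1)$ has $z=3$, $|B|=1$ and $\sigma=\frac52$.
- Cubic interpolation has $\hat a(\xi)=\cos^4(\xi/2)(2-\cos\xi)\in[0,1]$ and $\sigma=4-\log_410>2.3$.

We use the level norms $|v|_i^2=h_i^{d-2p}\|v\|_2^2=N_i^{2p}\sum_k|\hat v(k)|^2$ and the constant $\kappa_h=(\sum_{k\in\mathcal K_r}\lambda_k^{-1})^{1/2}$. Then
$$\|x\|_\infty\le\sum_k|\hat x(k)|\le\kappa_h\|x\|_A\qquad\text{and}\qquad h_i^{p-d/2}\lesssim\kappa_h,\tag{4.8}$$
where the last bound follows by summing only over $\mathcal K_i$. We have $\kappa_h\asymp1$ if $2p>d$, and $\kappa_h\asymp|\log h|^{1/2}$ if $2p=d$.

The next two lemmas are versions of standard estimates from unconstrained multigrid theory.

**Lemma 4.4** *Under (AS), there is a $\delta>0$ such that*
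$$|\langle\Pi_iv,A\Pi_nw\rangle|\lesssim2^{-\delta|i-n|}\,|v|_i\,|w|_n$$
*for all levels $i,n$ and all vectors $v,w$ on those levels.*

**Proof.** Consider first scalar frequencies $k$ in one residue class modulo $N_i$. At most two satisfy $|k|\le N_i/2$, and for them $|M_i(k)|\le1$. In the shell $N_{\ell-1}/2<|k|\le N_\ell/2$, where $i<\ell\le r$, we have
$$\prod_{\ell'=i+1}^\ell|\cos(\pi h_{\ell'}k)|=\frac{|\sin(\pi h_ik)|}{2^{\ell-i}|\sin(\pi h_\ell k)|}\le\sqrt2\,2^{-(\ell-i)}.$$
The sum of $\prod_{\ell'=i+1}^\ell|B(2\pi h_{\ell'}k)|^2$ over the members of the class modulo $N_\ell$ is at most $4^{(z-\sigma)(\ell-i)}$. This follows by pairing $k$ with $k+N_{\ell-1}$ and using induction on $\ell$.

The remaining factors of $M_i$ have modulus at most one. The sum of $|M_i(k)|^2$ over the members of the class in the shell is therefore $O(4^{-\sigma(\ell-i)})$. For fixed $0\le\alpha<\sigma$, the sum of $(1+|k|)^{2\alpha}|M_i(k)|^2$ over the whole class is thus $O(N_i^{2\alpha})$.

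In $d$ dimensions, $(1+|k|)^{2\alpha}\le\sum_c(1+|k_c|)^{2\alpha}$, and (4.1) gives
$$\sum_k(1+|k|)^{2\alpha}|\widehat{\Pi_iv}(k)|^2\lesssim N_i^{2(\alpha-p)}|v|_i^2.$$
Choose $\delta\in(0,1)$ with $p+\delta<\sigma$. For $i\le n$, apply the Cauchy–Schwarz inequality with $\alpha=p+\delta$ for $v$ and $\alpha=p-\delta$ for $w$. □

**Lemma 4.5** *Assume (AS). For every vector $e$ on $\mathcal G_r$ and every level $n$, there is a decomposition $e=\sum_{i=n}^r\Pi_iv_i$ with*
$$|v_n|_n\lesssim h_n^{-p}\|e\|_A,\qquad\|v_n\|_\infty\lesssim\kappa_h\|e\|_A,\qquad\sum_{i>n}|v_i|_i^2\lesssim\|e\|_A^2.$$

**Proof.** Put $e_r=e$. For $i<r$, define a real vector $e_i$ on $\mathcal G_i$ by $\hat e_i(k)=\hat e(k)/\prod_cM_i(k_c)$ for $|k|\le c_0N_i$, and $\hat e_i(k)=0$ on the rest of $\mathcal K_i$. Set $v_n=e_n$ and $v_i=e_i-P_ie_{i-1}$ for $i>n$. The sum telescopes, and the bounds on $v_n$ follow from (4.2) and (4.8).

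For $i>n$, the coefficients of $e_i$ and $P_ie_{i-1}$ agree when $|k|\le c_0N_{i-1}$. The other nonzero coefficients of $P_ie_{i-1}$ lie at the aliases $k+N_{i-1}\epsilon$ of these frequencies, with $0\ne\epsilon\in\{0,1\}^d$. They are $O((h_i|k|)^z|\hat e(k)|)$, because $\hat a$ vanishes to order $z$ at $\pi$. Hence
$$|v_i|_i^2\lesssim N_i^{2p}\sum_{k\in\mathcal K_r}\min[1,h_i|k|]^{2z}\,|\hat e(k)|^2.$$
Since $z>p$, we have $\sum_iN_i^{2p}\min[1,h_i|k|]^{2z}\lesssim|k|^{2p}$, which completes the proof. □

The constraints create a new difficulty. A sweep may reach the boundary of its box, and coarser boxes can then collapse nearby. The following lemma shows that the decrease already obtained pays for all such events.

Consider a standard cycle started at $x$. Let $s_i$ be the correction at the end of Step 1 on level $i$, and let $\mathcal Z_i$ be the set of coordinates of $s_i$ that lie at a bound of $\mathcal F_i$. Put
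$$y=x+\sum_{i=0}^r\Pi_is_i\qquad\text{and}\qquad D=f(x)-f(y).$$
Summing the decreases of the coordinate moves and using (4.3) gives
$$\sum_i|s_i|_i^2\lesssim D.\tag{4.9}$$

**Lemma 4.6** *Assume that $\zeta=\theta\,2^{p-d/2}>1$ and $\kappa_h\|x-x_*\|_A\le\frac14$. Then $\mathcal Z_r=\emptyset$ and*
$$\sum_{i=0}^r\theta^{-2(r-i)}h_i^{d-2p}\,|\mathcal Z_i|\lesssim D.$$

**Proof.** Monotonicity of $f$ and (4.8) give $\|x+s_r\|_\infty\le\frac34$, so $\mathcal Z_r=\emptyset$. Define the scaled slack
$$g_i(j)=\theta^{r-i}\,\frac{\min\big[[u_i-s_i]_j,\ [s_i-l_i]_j\big]}{[\omega_i]_j}.$$
Then $g_r\ge1/(4\kappa_\omega)$. For $i<r$, rule (2.5) implies
$$g_i(j)\ge\min_{t:\,[P_{i+1}]_{tj}\ne0}g_{i+1}(t)-\theta^{r-i}|[s_i]_j|.$$
If $j\in\mathcal Z_i$, then $g_i(j)=0$. Following minimizing indices upwards produces a chain $j=j_i,j_{i+1},\dots,j_r$ with
$$\frac1{4\kappa_\omega}\le\sum_{n=i}^{r-1}\theta^{r-n}\,|[s_n]_{j_n}|.$$
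The periodic distance from $j_n$ to $2^{n-i}j$ is less than $K2^{n-i}$. A given node of level $n$ therefore belongs to at most $(2K)^d$ of the chains starting on level $i$. Taking Euclidean norms over $j\in\mathcal Z_i$ gives $|\mathcal Z_i|^{1/2}\lesssim\sum_{n\ge i}\theta^{r-n}\|s_n\|_2$, that is,
$$\theta^{-(r-i)}h_i^{d/2-p}|\mathcal Z_i|^{1/2}\lesssim\sum_{n\ge i}\zeta^{-(n-i)}|s_n|_n.$$
Young's convolution inequality and (4.9) finish the proof. □

**Theorem 4.7** *Assume (AS), and suppose that either $2p>d$, or $2p=d$ and $\theta>1$. Consider any problem (2.1) and any starting point with $\eta_0=\kappa_h\|x_0-x_*\|_A\le\frac14$. Then, for $0<\epsilon<1$, the standard cycle reaches $\|x-x_*\|_A\le\epsilon\|x_0-x_*\|_A$ within*
$$J\lesssim(\eta_0h^{-\beta})^{2p/(2p+\beta)}+\log(2/\epsilon)$$
*cycles, where $\beta=\log_2\theta$.*

**Proof.** The hypotheses of Lemma 4.6 hold at every cycle. Consider one cycle, and put $e=x_*-y$ and $\eta=\kappa_h\|e\|_A$. We may assume that $e\ne0$. Fix $n=r-m$ and take the $v_i$ of Lemma 4.5.

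We first modify this decomposition so that it avoids the sets $\mathcal Z_i$. Let $E_i$ be the coordinate projection onto $\mathcal Z_i$, and define
$$\tilde v_n=v_n,\qquad\tilde v_i=v_i+P_iE_{i-1}\tilde v_{i-1}\quad(i>n),\qquad v_i^\circ=(I-E_i)\tilde v_i.$$
Since $E_r=0$, we have $e=\sum_{i\ge n}\Pi_iv_i^\circ$.

By (2.4), $\|\tilde v_i\|_\infty\le\kappa_\omega\sum_{\ell=n}^i\theta^{i-\ell}\|v_\ell\|_\infty$. For $\ell>n$, Lemma 4.5 and (4.8) give
$$\theta^{-(\ell-n)}\|v_\ell\|_\infty\le\theta^{-(\ell-n)}h_\ell^{p-d/2}|v_\ell|_\ell\lesssim\zeta^{-(\ell-n)}\eta.$$
Also $\|v_n\|_\infty\lesssim\eta$. Hence $\|\tilde v_i\|_\infty\lesssim\theta^{i-n}\eta=\theta^m\theta^{-(r-i)}\eta$. As $\|P_i\|_2\lesssim1$, Lemmas 4.5 and 4.6 now yield
$$\sum_i|v_i^\circ|_i^2\lesssim\sum_i|v_i|_i^2+\sum_ih_i^{d-2p}|\mathcal Z_i|\,\|\tilde v_i\|_\infty^2\lesssim h_n^{-2p}\|e\|_A^2+\theta^{2m}\eta^2D.\tag{4.10}$$

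Next let $y_{i,j}$ be the represented point just after coordinate $j$ is treated in Step 1 on level $i$. If $j\notin\mathcal Z_i$, then $\langle\nabla f(y_{i,j}),\phi_{i,j}\rangle=0$. Therefore
$$\|e\|_A^2=-\langle\nabla f(y),e\rangle=-\sum_{i\ge n}\sum_j[v_i^\circ]_j\,\langle A(y-y_{i,j}),\phi_{i,j}\rangle,$$
where
$$y-y_{i,j}=\sum_{\ell<i}\Pi_\ell s_\ell+\sum_{j'\text{ treated after }j}[s_i]_{j'}\,\phi_{i,j'}.$$
Lemma 4.4 bounds the contribution of the first sum. For the second, the matrix $\Pi_i^TA\Pi_i$ has boundedly many nonzero entries per row, and each is $O(h_i^{d-2p})$ by the same lemma. Using (4.9) and (4.10), we obtain
$$\|e\|_A^2\lesssim\Big(\sum_i|s_i|_i^2\Big)^{1/2}\Big(\sum_i|v_i^\circ|_i^2\Big)^{1/2}\lesssim D^{1/2}h_n^{-p}\|e\|_A+\theta^m\eta D.$$
Thus $\|e\|_A^2\lesssim D\,(h_{r-m}^{-2p}+\eta\theta^m)$ for every $m$, and (4.7) gives $\|e\|_A^2\lesssim D\,\Phi_\theta(\eta)$.

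Finally, $\|x-x_*\|_A^2=\|e\|_A^2+2D$, and the rest of the cycle does not increase $f$. The cycle therefore divides the squared error by at least $1+c/\Phi_\theta(\kappa_h\|x-x_*\|_A)$, for a constant $c>0$. Once the error has been halved $\ell$ times, the next halving takes $O(\Phi_\theta(2^{-\ell}\eta_0))$ cycles. Summing over $0\le\ell<\lceil\log_2(1/\epsilon)\rceil$ proves the theorem. □

Under the assumptions of this theorem, we can draw three conclusions.

1. If $2p>d$, then Cos($\tau$) with $x_0=0$ satisfies the hypothesis for all $\tau$ below a fixed constant, and $\eta_0\asymp\tau$. The standard cycle therefore halves its error in $\Theta(\Phi_\theta(\tau))$ cycles. If $2p=d$, taking $\tau$ to be a small multiple of $|\log h|^{-1/2}$ shows that the upper bound is sharp up to a logarithmic factor.
2. The exponent of the original rule is exactly $2p\beta/(2p+\beta)$ with $\beta=\log_2\|P\|_\infty$. By Lemma 4.1(c), the infimum of the exponents over all admissible rules is the same expression with $\beta=\log_2\rho$.
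3. The mesh-dependent term is additive. It describes a long initial phase, which an asymptotic convergence rate would not reveal.

### 4.3 A barrier for interpolatory prolongations

A nonnegative interpolatory mask cannot reproduce quadratic polynomials, which makes it a poor choice for fourth-order problems. A long stencil, however, can reproduce quadratics with arbitrarily small negative mass. One might therefore hope to make the exponent arbitrarily small. The next lemma excludes this: a small negative mass forces rough coarse functions, whatever the value of $K$. Condition (AS) is no longer assumed.

**Lemma 4.8** *Let $p\ge2$, let the mask be interpolatory with $\nu\le\frac1{64}$, and put $\mu=\frac{33}{32}$. Then*
$$\|\phi_i\|_A^2\gtrsim\mu^{2(r-i)}h_i^{d-4}\qquad(0\le i\le r).\tag{4.11}$$
*Moreover, for all sufficiently large $r$ and all vectors $s$ on $\mathcal G_0$,*
$$\|\Pi_0s\|_A\gtrsim\mu^r|\hat s(k_*)|.\tag{4.12}$$

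**Proof.** The numbers $\max[0,a_k]/(1+\nu)$, for odd $k$, sum to one. Define
$$Q(\xi)=\sum_{k\text{ odd}}\frac{\max[0,a_k]}{1+\nu}\,\sin^2(k\xi/2).$$
Then $Q(\xi+\pi)=1-Q(\xi)$ and $Q(\xi)\le K^2\sin^2(\xi/2)$. Concavity of $X\mapsto4X(1-X)$ gives $Q(2\xi)\le4Q(\xi)(1-Q(\xi))$. Since the mask is interpolatory, $\hat a(\xi)+\hat a(\xi+\pi)=1$ and
$$|\hat a(\xi)|\ge\operatorname{Re}\hat a(\xi)=1-\sum_{k\text{ odd}}a_k\sin^2(k\xi/2)\ge1-(1+\nu)Q(\xi).\tag{4.13}$$

Let $G$ equal $0$ on $[0,\frac18)$, $\frac14$ on $[\frac18,\frac12)$ and $1$ on $[\frac12,1]$. Put $\psi=Q^2G(Q)$. Define the positive operator $T$ on $2\pi$-periodic functions by
$$(T\varphi)(2\xi)=|\hat a(\xi)|^2\varphi(\xi)+|\hat a(\xi+\pi)|^2\varphi(\xi+\pi).$$
We claim that
$$T\psi\ge\frac{\mu^2}{16}\,\psi.\tag{4.14}$$
Exchanging $\xi$ and $\xi+\pi$ if necessary, assume that $X=Q(\xi)\le\frac12$, and let $Y=4X(1-X)$. Then $\psi(2\xi)\le Y^2G(Y)$. We may therefore assume that $Y\ge\frac18$, which implies $X\ge\frac1{32}$. By (4.13),
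$$|\hat a(\xi)|\ge\tfrac{63}{64}(1-X)\qquad\text{and}\qquad|\hat a(\xi+\pi)|\ge X\Big(1-\frac{1-X}{64X}\Big)>0.$$
As $G(1-X)=1$, it follows that
$$(T\psi)(2\xi)\ge\frac{Y^2}{16}\Big[\big(\tfrac{63}{64}\big)^2G(X)+\Big(1-\frac{1-X}{64X}\Big)^2\Big].$$
If $Y<\frac12$, the bracket is at least $(33/64)^2=\mu^2G(Y)$. If $Y\ge\frac12$, then $X\ge\frac17$, and the bracket is at least $(63^2/4+58^2)/64^2>(66/64)^2=\mu^2G(Y)$. This proves (4.14).

We now translate (4.14) into energies. Since $p\ge2$, we have $\lambda_k\gtrsim h^{-4}\psi(2\pi hk_1)$. The sum of $|M_i(k_1')|^2\psi(2\pi hk_1')$ over the finest-level frequencies $k_1'\equiv k_1\pmod{N_i}$ equals $(T^{r-i}\psi)(2\pi h_ik_1)$. Using (4.2) in the other directions gives
$$\|\Pi_is\|_A^2\gtrsim h^{-4}\sum_{\substack{k\in\mathcal K_i\\ |k_c|\le c_0N_i\ (c\ge2)}}|\hat s(k)|^2\,(T^{r-i}\psi)(2\pi h_ik_1).\tag{4.15}$$
For a coordinate vector $s$, we have $|\hat s(k)|=h_i^d$. Because $N_i$ is even and $Q(\xi+\pi)=1-Q(\xi)$, at least half of the values $\psi(2\pi h_ik_1)$ are at least $\frac14$. Thus (4.14) and (4.15) imply (4.11).

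For (4.12), let $\xi_0=2\pi/N_0$. It suffices to find a fixed $n$ with $(T^n\psi)(\xi_0)>0$. Indeed, (4.14) then gives $(T^r\psi)(\xi_0)\gtrsim(\mu^2/16)^r$ for $r\ge n$, and we retain the term $k=k_*$ in (4.15).

Suppose instead that $(T^n\psi)(\xi_0)=0$ for all $n\ge1$. Choose $\xi_1$ with $2\xi_1\equiv\xi_0\pmod{2\pi}$ and $Q(\xi_1)\le\frac12$. Since $\psi(\xi_1+\pi)>0$, we must have $\hat a(\xi_1+\pi)=0$, and so $\hat a(\xi_1)=1$. It follows that $(T^n\psi)(\xi_1)=0$ for all $n\ge1$.

Repeating this argument gives a sequence with $2\xi_{\ell+1}\equiv\xi_\ell$ and $\hat a(\xi_{\ell+1}+\pi)=0$. As $\hat a$ has finitely many zeros modulo $2\pi$, two terms coincide, and $\xi_0$ is periodic under doubling. Then $N_0$ divides $2^\ell-1$ for some $\ell\ge1$, which is impossible because $N_0$ is even. □

**Theorem 4.9** *Let $p\ge2$ and $d\ge1$. For every interpolatory mask and every choice of admissible boxes, halving $\|x-x_*\|_A$ on Cos($\tau$) from $x_0=0$ requires*
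$$J\gtrsim\tau\,h^{-1/50}$$
*V-cycles.*

**Proof.** If $\nu>\frac1{64}$, Lemma 4.1(d) gives $\beta=\log_2\rho>\log_2(65/64)>0.022$. Then $2p\beta/(2p+\beta)>\frac1{50}$, and Theorem 4.3 applies.

If $\nu\le\frac1{64}$, we may assume that $r$ is large. Use Lemma 4.2 with $m=r$. By (4.11),
$$\sum_{i\ge1}\frac{h_i^d}{\|\phi_i\|_A^2}\lesssim\sum_{i\ge1}h_i^4\mu^{-2(r-i)}\lesssim\mu^{-2r}.$$
If $s$ is returned by level $0$, then $\Pi_0s$ is the difference of two represented points. Hence $\|\Pi_0s\|_A\le2\|x_*\|_A$, and (4.12) gives $|\hat s(k_*)|\lesssim\tau\mu^{-r}$. Inequality (4.5) becomes $1\lesssim(J^{1/2}+J)\mu^{-r}$. Therefore $J\gtrsim\mu^r\asymp h^{-\log_2\mu}$, and $\log_2\mu>0.044$. □

The hidden constant depends on the mask, but the exponent does not. The interpolation hypothesis is essential. For $p=2$ and $d\le3$, the quadratic B-spline mask satisfies (AS) and allows $\theta=1$. Theorem 4.7 then halves the error on the same problem, for small fixed $\tau$, in a number of cycles independent of $h$.

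### 4.4 Starting on a bound

Our last result places no restriction on the coarse-level work. Consider a method that generates feasible finest-level iterates by any sequence of the following operations.

- A *recursive step* adds $P_rs$ to the current iterate, where $s$ is any point of an admissible box.
- A *sweep* is as defined in Section 2, on level $r$.
- A *gradient step* evaluates $\nabla f$ at an affine combination of earlier iterates. It returns any feasible point that leaves at $1$ each variable which has always equalled $1$ and whose gradient component is negative.

The last class contains projected gradient steps, their accelerated versions, and individual conjugate-gradient iterations on the non-binding variables. The slow release of active bounds is familiar for active-set and truncated multigrid methods (see Gräser and Kornhuber, 2009). With negative entries, it occurs without any truncation of the prolongation.

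**Theorem 4.10** *Let $p=1$ and $\nu>0$, and start such a method on Cos($\frac12$) from $x_0=\mathbf 1$. If it reaches $\chi<\frac1{128}$ using $J_{\rm rec}$ recursive steps, $J_{\rm grad}$ gradient steps and $J_{\rm sw}$ sweeps, then*
$$J_{\rm rec}+J_{\rm grad}+J_{\rm sw}\,|\log h|\gtrsim h^{-1}.$$

**Proof.** Let $\mathcal S(R)=\{t\in\mathcal G_r\mid|t_1|\le R\}$. We have $h^{-d}b=\lambda_{k_*}x_*$ and $\lambda_{k_*}\ge17$. Hence $h^{-d}b_t\ge2$ on $\mathcal S(N_r/8)$. Suppose that all iterates so far equal $1$ on $\mathcal S(R)$, where $R\le N_r/8$. We bound the amount by which each operation can reduce $R$.

For a gradient step, the gradient components on $\mathcal S(R-1)$ equal $h^d-b_t<0$. So $R$ decreases by at most $1$.

For a recursive step, consider a column $j$ of $P_r$ supported in $\mathcal S(R)$. The admissible box contains $0$, so coordinate $j$ may be varied alone. The column has entries of both signs, and a nonzero move in either direction violates an upper bound. Hence $[l_{r-1}]_j=[u_{r-1}]_j=0$, and $R$ decreases by at most $2K$.

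For a sweep, let $g=\mathbf 1-x$ at its end, so that $0\le g_t\le2$. The formula for the coordinate minimizer gives, for $t\in\mathcal S(R-1)$,
$$g_t\le\frac1{2d}\max\Big[0,\ \sum_{t'}g_{t'}-h^2\Big],\tag{4.16}$$
where $t'$ ranges over the neighbours of $t$ visited before $t$. Drop the term $-h^2$ and iterate this inequality $\ell$ times. Visiting times decrease along the resulting paths, so the paths never backtrack and there are at most $2d(2d-1)^{\ell-1}$ of them. Thus
$$g_t\le2\big(1-\tfrac1{2d}\big)^{\ell-1}\qquad\text{on }\mathcal S(R-\ell).$$
For some $\ell\lesssim|\log h|$, the right-hand side is at most $h^2/(2d)$. Then (4.16) gives $g=0$ on $\mathcal S(R-\ell-1)$.

Initially $R=N_r/8$. As long as $R\ge N_r/16$, we have $\|x-x_*\|_A^2\ge h^d\|x-x_*\|_2^2\ge\frac1{64}$, and (2.2) gives $\chi\ge\frac1{128}$. So $R$ must decrease by at least $N_r/16$, which proves the theorem. □

For comparison, the accelerated projected gradient method reduces the objective gap of a strongly convex problem with condition number $\kappa$ by a factor $\epsilon$ in $O(\sqrt\kappa\log(2/\epsilon))$ steps (Nesterov, 2004, Chapter 2). Here $\kappa\lesssim h^{-2}$, the initial gap is bounded, and $\chi(x)\le\|\nabla f(x)\|_1\lesssim h^{-1}\|x-x_*\|_A$. That method thus meets the same tolerance in $O(h^{-1}|\log h|)$ gradient steps without any coarse level. Theorem 4.10 is therefore sharp up to logarithmic factors.

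## 5 Conclusion and perspectives

On the hierarchies considered here, the factor $\|P\|_\infty$ in the bound restriction of Gratton et al. (2007) can be lowered to any number above $\rho$, and no further. Under the assumptions of Theorem 4.7, this identifies the best possible exponent for V-cycles with nested boxes and a bounded number of coordinate sweeps. For fourth-order problems, no interpolatory mask brings the exponent below $1/50$, whereas a nonnegative B-spline mask removes the mesh dependence when $d\le3$ and the bounds are well away from the initial level set.

Several questions remain. The constant $1/50$ has not been optimized, and we have no matching upper bound for Theorem 4.3 when $2p<d$. Repeated recursive calls may compensate for shrinking boxes when the iterates stay away from the bounds, although they cannot help in Theorem 4.10. Finally, the obstructions in Theorems 4.3 and 4.10 rest on requirement (2.3). It would be useful to know whether coarse feasible sets other than boxes can avoid them at comparable cost.
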